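# A Geometric Characterization of Leakage in Generalized Geoadditive Models on Finitely Connected Domains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Smoothers for complex domains are designed to prevent leakage, the borrowing of information across a boundary. In this article, we determine the domains on which such smoothers are needed and those on which they succeed. We study generalized geoadditive models on bounded, finitely connected planar domains. The observations are independent, the design density is bounded above and below, and the spatial effect has bounded values and bounded thin plate energy inside the domain. We prove that the spatial effect can be estimated at the interior pointwise rate $n^{-1/4}$, uniformly in the location, if and only if the domain is a John domain. Penalizing the energy inside the domain then attains this rate. A smoother that is continuous across gaps narrower than its resolution can attain it if and only if the domain is uniform, that is, a quasidisk in the simply connected case. Three further results concern Gaussian responses without covariates. Uniformity also characterizes the domains on which a thin plate spline with a nonrandom penalty parameter attains the $L_2$ rate $n^{-1/3}$. On a horseshoe with a gap of width $2\varepsilon$, that spline misses this rate as long as $n\ll\varepsilon^{-24}$. Finally, for simply connected John domains with power-law gaps, we find the cost of not knowing the boundary, up to a logarithmic factor.

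**KEYWORDS:** Bivariate splines; Complex domains; John domain; Minimax rate; Quasidisk; Thin plate splines.

## 1. Introduction

Geoadditive models describe a response through univariate functions of covariates and a bivariate function of location (Kammann and Wand 2003). Yu et al. (2020) introduced generalized geoadditive models (GGAMs) for discrete responses on complex domains. Their motivating data are crash counts around Tampa Bay, where two neighborhoods can be close on the map but far apart by land. A thin plate spline (TPS) measures roughness over the whole plane and so ties the two shores together. Their estimator measures roughness inside the domain only, and it recovers the spatial effect much better in their simulations.

This failure of conventional smoothers is called leakage. It has motivated finite element splines (Ramsay 2002; Sangalli, Ramsay, and Ramsay 2013), geodesic splines (Wang and Ranalli 2007), soap films (Wood, Bravington, and Hedley 2008), and splines over triangulations (Lai and Wang 2013). Three questions underlie this literature. First, on which domains can the spatial effect be estimated at the usual rate by any method? Second, on which domains do conventional smoothers fail to do so? Third, must the boundary be supplied, or can the data reveal it?

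The convergence theory that we know of does not separate the competing methods. Rates for triangulation splines are proved on a fixed polygon (Lai and Wang 2013; Yu et al. 2020; Huang and Su 2021; Pyeon, Lim, and Jeong 2026). On a fixed Lipschitz domain, however, the TPS is already rate optimal (Utreras 1988; Kalogridis 2022). Bertin and Klutchnikoff (2026) obtain minimax rates for density estimation at singular boundary points. Their smoothness classes use Euclidean neighborhoods, which excludes functions that differ across a gap.

We answer the first two questions by necessary and sufficient conditions, for bounded finitely connected domains and the smoothness class defined by the penalty itself. Informally, a John domain has no arbitrarily narrow peninsulas, and a uniform domain has no arbitrarily narrow bays either. Table 1 summarizes the result.

**Table 1.** Can the pointwise rate $n^{-1/4}$ be attained throughout the domain?

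| Domain | Example | Some estimator | Penalty inside the domain | Some Euclidean smoother |
|---|---|---|---|---|
| Uniform | Koch snowflake | Yes | Yes | Yes |
| John, not uniform | Slit, inward cusp | Yes | Yes | No |
| Not John | Outward cusp | No | No | No |

Thus the penalty used by Yu et al. (2020) attains the usual rate whenever any method does, with constants that do not depend on the widths of the bays. For Gaussian responses without covariates, we also give an $L_2$ characterization for the TPS, quantify the effect of a gap of positive width, and answer the third question for power-law gaps.

The geometry comes from the theory of Sobolev spaces. Sobolev functions extend from uniform domains (Jones 1981), and converses for simply connected domains were proved by Vodop'yanov, Gol'dshtein, and Latfullin (1979) and Shvartsman and Zobin (2016). Buckley and Koskela (1995) and Jiang and Kauranen (2017) characterized John domains by the Sobolev–Poincaré and Korn inequalities. We use their separation property, and we adapt the latter authors' device of cutting off an affine function behind a separating disc. The converse extension theorems do not give our statistical converses, because an estimator need only approximate the surface and need not extend it.

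Section 2 introduces the model and characterizes the domains that allow the usual rate. Section 3 characterizes leakage. Section 4 treats narrow gaps and unknown boundaries, and Section 5 concludes. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2. Methodology

### 2.1. Model Setup

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected open set whose complement has finitely many components. We observe independent copies $(X_i,S_i,Y_i)$, $i=1,\dots,n$, of $(X,S,Y)$, where $X\in[0,1]^p$, $S\in\Omega$, and

$$g\{\mathrm E(Y\mid X=x,S=s)\}=\sum_{k=1}^p\beta_k(x_k)+\alpha(s).\tag{1}$$

The case $p=0$ with $Y\mid S\sim\mathcal N\{\alpha(S),\sigma^2\}$, fitted by penalized least squares, is called the *Gaussian spatial model*.

For an open set $D$, the thin plate energy is $\mathcal E_D(f)=\int_D|\nabla^2f|^2$, where $|\nabla^2 f|$ is the Frobenius norm of the Hessian. Functions of finite energy are continuous on $D$. Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the $L_2$ and supremum norms on $\Omega$, and put $N(\alpha)=\mathcal E_\Omega(\alpha)^{1/2}+\|\alpha\|_\infty$. For a fixed $L>0$, the parameter set is

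$$\Theta=\Big\{(\beta,\alpha):\ N(\alpha)\le L,\ \|\beta_k\|_{C^2[0,1]}\le L,\ \textstyle\int_0^1\beta_k=0,\ k\le p\Big\}.$$

On a disc, the optimal rates for $\alpha$ are $n^{-1/4}$ at a point and $n^{-1/3}$ in $L_2$. We say that an estimator $\widehat\alpha$ *attains the standard rate* on $\Omega$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{s\in\Omega}\ \sup_{\Theta}\ \mathrm P\{|\widehat\alpha(s)-\alpha(s)|>Mn^{-1/4}\}=0.\tag{2}$$

### 2.2. John Domains and Uniform Domains

Let $\delta(z)=\operatorname{dist}(z,\partial\Omega)$, and let $d_\Omega(z,z')$ be the infimum of the lengths of curves in $\Omega$ that join $z$ to $z'$.

For $K\ge1$, we call $\Omega$ a *$K$-John domain* if $\operatorname{diam}\Omega\le K$ and there is a point $s_0$, with $\delta(s_0)\ge1/K$, that has the following property. Every $s\in\Omega$ is joined to $s_0$ by a curve $\Gamma_s$, parametrized by arc length from $s$, such that $\delta\{\Gamma_s(t)\}\ge t/K$. A *John domain* is a $K$-John domain for some $K$.

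A curve in $\Omega$ is a *$K$-cigar* if, at each of its points $z$, the shorter of the two subarcs has length at most $K\delta(z)$. The domain is *uniform* if, for some $K$, any two points $z,z'$ are joined by a $K$-cigar of length at most $K|z-z'|$. Bounded Lipschitz domains are uniform, and bounded uniform domains are John domains. The simply connected uniform domains are the quasidisks.

### 2.3. Penalized Quasi-Likelihood Estimators

Let $\ell$ be the quasi-likelihood. Each $\beta_k$ is fitted by a spline with integral zero, a fixed positive degree, and equally spaced knots whose number is of order $n^{1/4}$. For a nonrandom $\lambda>0$, we minimize

$$-\frac1n\sum_{i=1}^n\ell\Big[g^{-1}\Big\{\sum_k\beta_k(X_{ik})+\alpha(S_i)\Big\},Y_i\Big]+\frac\lambda2J(\alpha).\tag{3}$$

The *intrinsic estimator* takes $J=\mathcal E_\Omega$ and lets $\alpha$ range over the square integrable functions of finite energy on $\Omega$. The *TPS estimator* takes $J=\mathcal E_{\mathbb R^2}$ and lets $\alpha$ range over the functions of finite energy on the plane. An estimator is set to zero if no minimizer exists.

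**Theorem 1.** Under Assumptions (A1)–(A3) in Appendix A, the following statements are equivalent.

(a) $\Omega$ is a John domain.

(b) Some estimator, which may use $\Omega$ and the design density, attains the standard rate.

(c) The intrinsic estimator with $\lambda=1/n$ attains the standard rate.

In (c), the limit (2) is uniform over all $K$-John domains. With $\lambda=n^{-2/3}$, the intrinsic estimator satisfies

$$\sum_k\|\widehat\beta_k-\beta_k\|_{L_2[0,1]}+\|\widehat\alpha-\alpha\|_2=O_P(n^{-1/3}),$$

uniformly over $\Theta$ and over all $K$-John domains.

*Remark 1.* The proof also covers minimization over a closed subspace, provided that it contains a function $\alpha^*$ with $\|\alpha^*-\alpha\|_2^2=O(\lambda)$ and $\mathcal E_\Omega(\alpha^*)=O(1)$. On a fixed Lipschitz polygon, the spline space $\mathbb S^r_d(\triangle)$ has this property if $r\ge1$, $d\ge3r+2$, and $\triangle$ is quasi-uniform with $|\triangle|=O(\lambda^{1/4})$ (Lai and Schumaker 2007, chap. 10). The triangulation may be arbitrarily fine.

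## 3. Euclidean Smoothers and Leakage

At the standard rate, the spatial resolution of a smoother is also $n^{-1/4}$. We call an estimator *Euclidean* if, when $\beta=0$ and $\alpha=0$,

$$\widehat\alpha(z_n)-\widehat\alpha(z_n')=o_P(n^{-1/4})\quad\text{whenever }z_n,z'_n\in\Omega,\ |z_n-z_n'|=o(n^{-1/4}).\tag{4}$$

In words, the fit to pure noise does not break across a gap much narrower than the resolution. The estimator may be nonlinear.

The proof of Theorem 2 verifies (4) for the TPS on any John domain, provided that $\liminf n\lambda>0$. Local linear regression in the Gaussian spatial model is another example. Take the bandwidth $h=n^{-1/4}$ and a nonnegative, compactly supported Lipschitz kernel that is positive at the origin. On a John domain, the normalized Gram matrix is bounded below with probability tending to one. The weight vectors at $z_n$ and $z_n'$ therefore differ by $O_P\{(nh^2)^{-1/2}|z_n-z_n'|/h\}$ in Euclidean norm, which gives (4).

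**Theorem 2.** Under Assumptions (A1)–(A3), the following statements are equivalent.

(a) $\Omega$ is uniform.

(b) Some Euclidean estimator attains the standard rate.

(c) The TPS estimator attains the standard rate for some nonrandom sequence $\lambda_n$ with $\liminf n\lambda_n>0$.

In the Gaussian spatial model, the condition $\liminf n\lambda_n>0$ can be removed.

One might expect an integrated loss to forgive leakage, since it occurs near the boundary. The next theorem shows that, for the TPS, the same geometric condition remains necessary. This holds even if $\lambda$ is chosen with knowledge of the true surface.

**Theorem 3.** Consider the TPS estimator in the Gaussian spatial model under Assumption (A1). If $\Omega$ is uniform and $\lambda=n^{-2/3}$, then $\|\widehat\alpha-\alpha\|_2=O_P(n^{-1/3})$ uniformly over $\Theta$. If $\Omega$ is not uniform, there are $n_j\to\infty$, $M_j\to\infty$, and $\alpha_j\in\Theta$ such that, for every nonrandom choice of the penalty parameters,

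$$\liminf_{j\to\infty}\mathrm P_{\alpha_j}\big(\|\widehat\alpha-\alpha_j\|_2\ge M_jn_j^{-1/3}\big)\ge1/12,$$

where the $j$th sample has size $n_j$.

## 4. Narrow Gaps and Unknown Boundaries

### 4.1. The Horseshoe

A fixed Lipschitz polygon is uniform, so leakage eventually stops affecting the rate. We now show that this can take a very long time. Let

$$\Omega_\varepsilon=\{(-2,2)\times(-1,1)\}\setminus\{[-2,1]\times[-\varepsilon,\varepsilon]\}.$$

Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\alpha(s)=a\{1-\theta(s_1)\}I(s_2>0)$, with a fixed $a>0$ small enough that $N(\alpha)\le L$.

**Theorem 4.** Consider this surface in the Gaussian spatial model under Assumption (A1). There are $c,\varepsilon_0>0$ such that, for all sequences $\varepsilon_n\in[0,\varepsilon_0]$ and all nonrandom $\lambda_n>0$, the TPS estimator on $\Omega_{\varepsilon_n}$ satisfies

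$$\liminf_{n\to\infty}\mathrm P\Big[\|\widehat\alpha-\alpha\|_2^2\ge c\min\big\{n^{-1/3},\ \varepsilon_n^{-8/7}n^{-5/7}\big\}\Big]\ge1/12.$$

These horseshoes have a common John constant, so the intrinsic estimator has squared error $O_P(n^{-2/3})$ for every gap width. The lower bound for the TPS is of larger order whenever $n\varepsilon_n^{24}\to0$.

### 4.2. Smoothing Without the Boundary

For $\gamma>1$, let $\mathcal D(\gamma,K)$ be the class of simply connected $K$-John domains that satisfy $d_\Omega(z,z')\le K|z-z'|^{1/\gamma}$ for all $z,z'\in\Omega$. Roughly, a bay of depth $t$ must have width at least of order $t^\gamma$.

The sample locations carry information about such bays. Following the clustering idea of Singh, Nowak, and Zhu (2008), we retain the locations that are linked to $s$ by a chain of sample locations in the disc $B(s,n^{-1/4})$ with steps at most $n^{-1/2}\log n$. Let $\widetilde\alpha(s)$ be the intercept in the least squares regression of $Y_i$ on $S_i-s$ over the retained observations.

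**Theorem 5.** Consider the Gaussian spatial model with $S$ uniform on $\Omega$. Uniformly over $\Omega\in\mathcal D(\gamma,K)$, $\alpha\in\Theta$, and $s\in\Omega$,

$$\widetilde\alpha(s)-\alpha(s)=O_P\big\{n^{-1/4}+(n^{-1/2}\log n)^{1/\gamma}\big\}.$$

Conversely, if $K$ exceeds an absolute constant, there is $c>0$ such that, for all large $n$ and every estimator that does not use $\Omega$,

$$\sup_{\Omega\in\mathcal D(\gamma,K)}\ \sup_{\alpha\in\Theta,\ s\in\Omega}\mathrm P\big\{|\widehat\alpha(s)-\alpha(s)|\ge cn^{-1/(2\gamma)}\big\}\ge c.$$

With a known boundary, the rate is $n^{-1/4}$ for every $\gamma$, by Theorem 1. For the rate over this class, the boundary is therefore unnecessary when $\gamma<2$ and indispensable when $\gamma>2$.

## 5. Concluding Remarks

We have identified two different obstacles to smoothing on a finitely connected domain. Failure of the John condition makes the standard pointwise rate impossible for every method. On a John domain, failure of uniformity defeats every Euclidean smoother, and the intrinsic penalty restores the rate.

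Several questions remain. Our results for penalized estimators use nonrandom penalty parameters, so they do not cover generalized cross-validation. Theorems 3–5 concern Gaussian responses without covariates. Theorem 4 is a lower bound only, and Theorem 5 leaves a logarithmic gap for $\gamma\ge2$. We have not studied simultaneous confidence bands.

## Appendix A: Regularity Assumptions

Write $G=g^{-1}$, $q(\eta,y)=\partial_\eta\ell\{G(\eta),y\}=\{y-G(\eta)\}\rho_1(\eta)$, and $\rho_2=G'\rho_1$.

(A1) The number $p\ge0$ is fixed. The vector $Z=(X,S)$ has a density on $[0,1]^p\times\Omega$ that lies between two fixed positive constants.

(A2) Given $Z$, the response has law $Q_\eta$, where $\eta$ is the right side of (1). The law $Q_\eta$ has mean $G(\eta)$, and its sixth moment is locally bounded in $\eta$. For some $a_0>0$, the chi-square divergence satisfies $\chi^2(Q_\eta\,\|\,Q_0)\le C\eta^2$ when $|\eta|\le a_0$.

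(A3) The functions $G$ and $\rho_1$ are twice continuously differentiable on $\mathbb R$, $\rho_2>0$, and $\partial_\eta q(\eta,y)\le0$ for all $\eta$ and all possible responses $y$.

These conditions cover Gaussian, logistic, Poisson, and fixed-dispersion negative binomial regression. Assumptions (A1) and (A3) correspond to the design and concavity conditions of Yu et al. (2020). The divergence condition is used only for lower bounds.

## Appendix B: Proofs

### B.1. Notation and Known Results

We write $P$ and $P_n$ for expectation and sample mean, $|A|$ for area, and $\lesssim$ for an inequality up to a constant. On a $K$-John domain, the constants in Lemmas 1, 2, 5, and 6 depend on the domain only through $K$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that has compact support in $B(0,1)$ and equals one on $\overline B(0,1/2)$. We use the following results.

(F1) Fix $s_0\in\Omega$. There is $C_0$ such that each $s\in\Omega$ is joined to $s_0$ by a curve $\Gamma$ with the following property. For every $t$, put $B=B(\Gamma(t),C_0\delta\{\Gamma(t)\})$. Then each point of $\Gamma([0,t])\setminus B$ lies in a component of $\Omega\setminus\partial B$ that does not contain $s_0$. This holds for every finitely connected planar domain (Buckley and Koskela 1995; Jiang and Kauranen 2017, Corollary 6.2).

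(F2) If each $s$ is joined to $s_0$ by a curve with $\operatorname{diam}\Gamma([0,t])\le C\delta\{\Gamma(t)\}$ for all $t$, then $\Omega$ is a John domain (Martio and Sarvas 1979).

(F3) A finitely connected planar domain is uniform if and only if there is $M$ such that the following hold for all $v\in\mathbb R^2$ and $r>0$ (Gehring and Martio 1985):

- (i) any two points of $\Omega\cap\overline B(v,r)$ can be joined in $\Omega\cap B(v,Mr)$;
- (ii) any two points of $\Omega\setminus B(v,r)$ can be joined in $\Omega\setminus B(v,r/M)$.

(F4) On a bounded uniform domain, every $\alpha$ with $N(\alpha)<\infty$ has an extension $F$ with $\mathcal E_{\mathbb R^2}(F)\lesssim N(\alpha)^2$. This is the extension theorem of Jones (1981), with $\|\nabla\alpha\|_2$ bounded by the Poincaré inequality (Bojarski 1988).

(F5) In a simply connected $K$-John domain, any two points $z,z'$ are joined by a $K'$-cigar of length at most $K'd_\Omega(z,z')$, where $K'$ depends only on $K$ (Gehring and Hayman 1962; Gehring, Hag, and Martio 1989).

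(F6) Let $\zeta_i$ be iid in a separable Hilbert space, with $\|\zeta_i\|^2\le\kappa$ and $\|\mathrm E\,\zeta_1\otimes\zeta_1\|\le C$. If $\kappa\log n/n\to0$, then $\|(P_n-P)\zeta\otimes\zeta\|=o_P(1)$ in operator norm, uniformly over such laws. This follows from the dimension-free bound of Oliveira (2010, Lemma 1).

We also need two elementary estimates. Let $\pi_Bf$ be the $L_2(B)$ projection of $f$ onto the affine functions, where $B$ is a disc of radius $t$. The Sobolev embedding on a disc and scaling give, for $f_0=f-\pi_Bf$ and $z,z'\in B$,

$$|f_0(z)|\lesssim t\,\mathcal E_B(f)^{1/2},\qquad|f_0(z)-f_0(z')|\lesssim\{t|z-z'|\,\mathcal E_B(f)\}^{1/2}.\tag{B.1}$$

If $l$ is affine, $A\subset B(v,Mt)$, and $|A|\ge t^2/M$, then

$$\sup_{B(v,Mt)}|l|+t|\nabla l|\le C_M\,t^{-1}\|l\|_{L_2(A)}.\tag{B.2}$$

Indeed, the part of the disc on which $|l|\le\tau\sup|l|$ has relative area $O(\tau)$.

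### B.2. Geometric Lemmas

On a $K$-John domain, extend $\Gamma_s$ by letting it stay at $s_0$ after it arrives there. Then $B_{s,t}=B(\Gamma_s(t),t/K)$ lies in $\Omega$ for all $0<t\le1$.

**Lemma 1.** On a $K$-John domain, for $s\in\Omega$ and $0<t\le1$,

$$|f(s)-\pi_{B_{s,t}}f(s)|\lesssim t\,\mathcal E_\Omega(f)^{1/2},\qquad\|f\|_\infty\lesssim t^{-1}\|f\|_2+t\,\mathcal E_\Omega(f)^{1/2}.$$

*Proof.* Put $t_j=t\{1-1/(4K)\}^j$, $B_j=B_{s,t_j}$, and $l_j=\pi_{B_j}f$. The set $B_j\cap B_{j+1}$ contains a disc of radius $t_j/(2K)$ whose center is within $t_j$ of $s$. By (B.1) and (B.2), $|l_j(s)-l_{j+1}(s)|\lesssim t_j\mathcal E_\Omega(f)^{1/2}$. Continuity of $f$ at $s$ and (B.2) give $l_j(s)\to f(s)$. Summing over $j$ proves the first inequality. The second follows because $|l_0(s)|\lesssim t^{-1}\|f\|_2$ by (B.2). ∎

**Lemma 2.** Suppose that $|\Omega\cap B(z,t)|\ge ct^2$ for all $z\in\Omega$ and $t\le t_0$. Then, for $t\le t_0$ and $z,z'\in\Omega$ with $0<|z-z'|<t$,

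$$|F(z)|+\Big(\frac t{|z-z'|}\Big)^{1/2}|F(z)-F(z')|\lesssim t^{-1}\|F\|_2+t\,\mathcal E_{\mathbb R^2}(F)^{1/2}.$$

The hypothesis holds on John domains.

*Proof.* Apply (B.1) on $B=B(z,t)$, and apply (B.2) to $\pi_BF$ with $A=\Omega\cap B$. On a John domain, $B_{z,t/2}\subset\Omega\cap B(z,t)$. ∎

**Lemma 3.** If $\Omega$ is not a John domain, there are functions $\alpha_j$, points $s_j\in\Omega$, and numbers $h_j\to0$ such that

$$N(\alpha_j)\le1,\qquad\|\alpha_j\|_2\le h_j^2,\qquad\alpha_j(s_j)/h_j\to\infty.$$

*Proof.* The curves in (F1) cannot satisfy the hypothesis of (F2). Hence there are discs $B_j=B(z_j,r_j)$, with $r_j=C_0\delta(z_j)$, and components $W_j$ of $\Omega\setminus\partial B_j$ that lie outside $B_j$ and omit $s_0$, such that

$$R_j=\sup_{w\in W_j}|w-z_j|\quad\text{satisfies}\quad M_j=R_j/r_j\to\infty.$$

Since $\Omega$ is bounded, $\delta(z_j)\to0$. Any compact connected subset of $\Omega$ that contains $s_0$ eventually misses $\overline B_j$, and therefore misses $W_j$. Thus $m_j=|W_j|\to0$. Also $m_j\le\pi R_j^2$.

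We now drop the index $j$. Choose $s\in W$ with $|s-z|\ge R/2$, and define

$$f(w)=\frac{(w-z)^\top(s-z)}{|s-z|}\ \theta\Big\{\frac{\log(|w-z|/r)}{\log M}\Big\}\,I(w\in W).$$

The boundary of $W$ in $\Omega$ lies on $\partial B$, and the cutoff vanishes near $\partial B$. Hence $f$ is smooth on $\Omega$. For large $M$, we have $f(s)\ge R/2$, $\|f\|_\infty\le R$, and $\|f\|_2\le R\sqrt m$. Moreover, $|\nabla^2f(w)|\lesssim(|w-z|\log M)^{-1}$. Integrating over $r<|w-z|<R$ gives $\mathcal E_\Omega(f)\le C/\log M$.

Put $a=\{R+(C/\log M)^{1/2}\}^{-1}$, $\alpha=af$, and $h^2=aR\sqrt m$. Then $N(\alpha)\le1$ and $\|\alpha\|_2\le h^2\le\sqrt m\to0$. Finally,

$$\frac{h^2}{\alpha(s)^2}\le\frac{4\sqrt m}{aR}\le4\sqrt m+4\Big(\frac{C\pi}{\log M}\Big)^{1/2}\to0.\qquad∎$$

**Lemma 4.** If $\Omega$ is a John domain that is not uniform, there are functions $\alpha_j$, points $z_j,z_j'\in\Omega$, and numbers $R_j\to0$ such that

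$$N(\alpha_j)\lesssim1,\quad\|\alpha_j\|_2\lesssim R_j^2,\quad|z_j-z_j'|=o(R_j),\quad\alpha_j(z_j)-\alpha_j(z_j')=R_j.$$

*Proof.* We first check that (F3)(ii) holds with $M=2K+2$. Join two points outside $B(v,r)$ through $s_0$ by their John curves. If this path meets $B(v,r/M)$ at a point $z$, then $\delta(z)\ge r(1-1/M)/K>2r/M$. In that case $\overline B(v,r/M)\subset\Omega$, and the path can be rerouted along the circle.

Consequently (F3)(i) fails for every $M=j$. There are points $z_j,z_j'\in\overline B(v_j,r_j)$ that lie in different components of $\Omega\cap B(v_j,jr_j)$. The latter disc cannot contain $\Omega$, so $(j-1)r_j\le\operatorname{diam}\Omega$. Set $R_j=j^{1/2}r_j$. Let $\alpha_j=R_j\chi\{(\cdot-v_j)/R_j\}$ on the component that contains $z_j$, and let $\alpha_j=0$ elsewhere. This function is smooth on $\Omega$ and has the stated properties for $j\ge4$. ∎

### B.3. Expansion of the Penalized Estimator

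The next lemma is a Bahadur-type expansion in the spirit of Shang and Cheng (2013). It treats both penalties at once.

Let $V$ be a space of spatial functions with a quadratic penalty $J\ge\mathcal E_\Omega$, complete under $\|\alpha\|_2^2+J(\alpha)$. Let $H$ be the space of predictors $u$ that have the spline components of Section 2.3 and a spatial component $\alpha_u\in V$. Let $\eta_0$ be the true predictor and $\widehat u$ a minimizer of (3). Write $J(u)=J(\alpha_u)$, denote the associated bilinear form by $J(u,v)$, and set

$$\|u\|_\lambda^2=P\{\rho_2(\eta_0)u^2\}+\lambda J(u).$$

**Lemma 5.** Let $\Omega$ be $K$-John, $n^{-1/4}\lesssim h\lesssim n^{-1/6}$, and $\lambda\ge h^4$. Suppose that $\alpha^*\in V$ satisfies $\|\alpha^*-\alpha\|_2^2+\lambda J(\alpha^*)\lesssim h^4$. Let $u^*\in H$ combine $\alpha^*$ with splines that approximate the $\beta_k$ uniformly to order $n^{-1/2}$. Then, uniformly over $\Theta$ and over nonrandom bounded linear functionals $T$ on $H$,

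$$\|\widehat u-u^*\|_\lambda=O_P(h^2+n^{-1/2}h^{-1}),\qquad T(\widehat u-u^*)=O_P(h^2\|T\|).$$

*Proof.* The components of $u$ are orthogonal under Lebesgue measure. By (A1), each has $L_2$ norm $\lesssim\|u\|_\lambda$. Lemma 1 and the inverse inequality for splines give

$$\sup|u|^2\le\kappa\|u\|_\lambda^2,\qquad\kappa=Ch^{-2},\qquad\kappa/n\lesssim n^{-1/2}\lesssim h^2.$$

Let $k_z\in H$ represent evaluation at $z$. Then $|k_z(z')|\le\kappa$ and $Pk_z^2\lesssim\kappa$. The approximation error $d=u^*-\eta_0$ satisfies $Pd^2\lesssim h^4$ and, by Lemma 1, $\sup|d|\lesssim h$.

Put $\xi_i=q\{\eta_0(Z_i),Y_i\}$, $w_i=-\partial_\eta q\{\eta_0(Z_i),Y_i\}$, and $U=n^{-1}\sum_i\xi_ik_{Z_i}$. Since $\mathrm E(\xi_i\mid Z_i)=0$, we have $\mathrm E\|U\|_\lambda^2\lesssim\kappa/n$ and $\mathrm E\,T(U)^2\lesssim\|T\|^2/n$. It therefore suffices to prove

$$\|\widehat u-u^*-U\|_\lambda=O_P(h^2).\tag{B.3}$$

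*Step 1: Moments.* Separate the term $i=1$ and apply Rosenthal's inequality to the others. This gives

$$\mathrm E\,U(Z_1)^6\lesssim(\kappa/n)^6+(\kappa/n)^3+(\kappa/n)^5\lesssim n^{-3/2}.$$

Hence $\max_i|U(Z_i)|=o_P(1)$. For $e=d+U$, Hölder's inequality gives $P_n\{(1+|Y|)^2e^4\}=O_P(h^4)$.

*Step 2: The random Hessian.* Let $A_i=w_ik_{Z_i}\otimes k_{Z_i}$, $A=\mathrm EA_i$, and $\bar A=n^{-1}\sum_iA_i$. Then $(\bar A-A)U=n^{-2}\sum_{i,j}\Xi_{ij}$, where $\Xi_{ij}=(A_i-A)\xi_jk_{Z_j}$.

For $i\ne j$, the term $\Xi_{ij}$ has conditional mean zero given either observation, and $\mathrm E\|\Xi_{ij}\|_\lambda^2\lesssim\kappa^2$. Terms with different unordered pairs of indices are thus orthogonal. The diagonal terms are independent, with $\|\mathrm E\,\Xi_{ii}\|_\lambda\lesssim\kappa$ and $\mathrm E\|\Xi_{ii}\|_\lambda^2\lesssim\kappa^3$. It follows that $\|(\bar A-A)U\|_\lambda=O_P(\kappa/n)=O_P(h^2)$.

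*Step 3: Curvature.* For a small constant $\tau>0$, let

$$\widetilde w=\min\Big[\tau^{-1},\ \inf_{|t|\le\tau}\{-\partial_\eta q(\eta_0+t,Y)\}\Big]\ge0.$$

By (A2) and (A3), $\mathrm E(\widetilde w\mid Z)\ge\rho_2(\eta_0)-C\tau\ge c$. Apply (F6) to $\widetilde w^{1/2}k_Z$ and to $k_Z$. With probability tending to one, for all $v\in H$,

$$P_n(\widetilde wv^2)+\lambda J(v)\gtrsim\|v\|_\lambda^2,\qquad P_nv^2\lesssim\|v\|_\lambda^2.$$

*Step 4: Localization.* Fix $M$ and let $\|v\|_\lambda=Mh^2$, so that $\sup|v|\lesssim Mh$. With probability tending to one, $|e|+|v|\le\tau$ at every observation, for all such $v$. Taylor expansion gives $-q(\eta_0+e,Y)=-\xi+we+R$, with $|R|\lesssim(1+|Y|)e^2$. Also $P_n(\xi v)=\langle AU,v\rangle_\lambda+\lambda J(U,v)$. The derivative of (3) at $u^*+U+v$ in the direction $v$ is therefore at least

$$P_n(\widetilde wv^2)+\lambda J(v)+\langle(\bar A-A)U,v\rangle_\lambda+P_n(wdv)+\lambda J(u^*,v)+P_n(Rv).$$

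By Steps 1–3 and the Cauchy–Schwarz inequality, this is at least $c\|v\|_\lambda^2-O_P(h^2)\|v\|_\lambda$, where the $O_P$ term does not depend on $v$ or $M$. For large $M$, it is positive on the whole sphere with probability arbitrarily close to one. The objective is convex and continuous. On this event, it has a minimizer, and every minimizer lies inside the sphere. This proves (B.3). ∎

### B.4. Proof of Theorem 1

Suppose that (a) holds. Apply Lemma 5 with $\alpha^*=\alpha$, $h=n^{-1/4}$, and $T(u)=\alpha_u(s)$. Lemma 1 gives $\|T\|\lesssim h^{-1}$, which proves (c) and its uniformity. The choice $h=n^{-1/6}$ gives the $L_2$ statement. Clearly (c) implies (b).

For the converse, let $\mathrm P_\alpha$ be the law of the sample when $\beta=0$. If $\|\alpha\|_\infty\le a_0$, then (A2) and the Cauchy–Schwarz inequality give, for every event $E$,

$$\mathrm P_\alpha(E)\le\exp(Cn\|\alpha\|_2^2)\,\mathrm P_0(E)^{1/2}.\tag{B.4}$$

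Suppose that $\Omega$ is not a John domain and that $\widehat\alpha$ satisfies (2). Multiply the functions of Lemma 3 by $\min(L,a_0)$, and take $n_j=\lceil h_j^{-4}\rceil$. Then $n_j\|\alpha_j\|_2^2$ is bounded and $n_j^{1/4}\alpha_j(s_j)\to\infty$. For $E_j=\{\widehat\alpha(s_j)>\alpha_j(s_j)/2\}$, condition (2) gives both $\mathrm P_0(E_j)\to0$ and $\mathrm P_{\alpha_j}(E_j)\to1$. This contradicts (B.4). ∎

### B.5. Bias and Variance of the Thin Plate Spline

In the rest of this appendix, $\mathcal E=\mathcal E_{\mathbb R^2}$. In the Gaussian spatial model, we use the norm $\|F\|_\lambda^2=PF^2+\lambda\mathcal E(F)$. Let $F_\lambda$ minimize $P(\alpha-F)^2+\lambda\mathcal E(F)$, and put $b(\lambda,\alpha)^2=P(\alpha-F_\lambda)^2$. Comparing the objectives at two values of $\lambda$ shows that $b$ is nondecreasing in $\lambda$. The normal equation is

$$\lambda\mathcal E(F_\lambda,\varphi)=P\{(\alpha-F_\lambda)\varphi\}.\tag{B.5}$$

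Let $\kappa(h)=\sup\{\|F\|_\infty^2:\|F\|_{h^4}\le1\}$ for $h\le1$. On any domain, $\kappa(h)\lesssim h^{-4}$, by (B.1) and (B.2) on a fixed disc that contains $\Omega$. On a John domain, $\kappa(h)\lesssim h^{-2}$ by Lemma 1.

**Lemma 6.** In the Gaussian spatial model, let $h\to0$ and $\kappa(h)\log n/n\to0$. For any nonrandom $\lambda$, with probability at least $1/12-o(1)$, the TPS satisfies

$$\|\widehat\alpha-\alpha\|_2^2\gtrsim\min\{b(h^4,\alpha)^2,\ (nh^2)^{-1}\}.$$

If $\lambda\le h^4$, then also $|\widehat\alpha(s_0)-\alpha(s_0)|^2\gtrsim(nh^2)^{-1}$ with probability at least $1/4-o(1)$.

*Proof.* By (F6), with probability tending to one, $|(P_n-P)F^2|\le\frac12\|F\|_{h^4}^2$ for all $F$. We work on this event and condition on the locations.

First let $\lambda>h^4$, and write the conditional mean of $\widehat\alpha$ as $F_\lambda+D$. Subtracting the normal equations gives

$$\tfrac12\|D\|_\lambda^2\le P_nD^2+\lambda\mathcal E(D)=(P_n-P)\{(\alpha-F_\lambda)D\}.$$

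The functional $F\mapsto(P_n-P)\{(\alpha-F_\lambda)F\}$ has expected squared norm at most $\kappa(h)b(\lambda,\alpha)^2/n$. Thus $\|D\|_\lambda=o_P\{b(\lambda,\alpha)\}$. With probability tending to one, the integrated squared bias is $\gtrsim b(h^4,\alpha)^2$.

Now let $\lambda\le h^4$ and $s\in B_0=B(s_0,\delta(s_0)/2)$. Let $\widehat k_s$ represent evaluation at $s$ for the quadratic form $P_nF^2+\lambda\mathcal E(F)$. Then $\widehat\alpha(s)=P_n(Y\widehat k_s)$ has conditional variance $\sigma^2P_n\widehat k_s^2/n$. The quadratic form is at least $\lambda(2h^4)^{-1}\|F\|_{h^4}^2$, and $F(s)^2\lesssim h^{-2}\|F\|_{h^4}^2$ by (B.1) and (B.2). Hence

$$\lambda^2\mathcal E(\widehat k_s)\le\lambda\widehat k_s(s)\lesssim h^2.$$

Take $\varphi_s=\chi\{(\cdot-s)/(Mh)\}$, for which $\mathcal E(\varphi_s)\lesssim(Mh)^{-2}$. For a large constant $M$, the reproducing property gives

$$1=P_n(\widehat k_s\varphi_s)+\lambda\mathcal E(\widehat k_s,\varphi_s)\le(P_n\widehat k_s^2)^{1/2}(P_n\varphi_s^2)^{1/2}+\tfrac12.$$

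The conditional variance is therefore at least $\sigma^2/(4nP_n\varphi_s^2)$. Since $\int_{B_0}P_n\varphi_s^2\,ds\lesssim h^2$, Jensen's inequality shows that the integrated variance is $\gtrsim(nh^2)^{-1}$.

In both cases, $\widehat\alpha-\alpha$ is conditionally Gaussian. Thus $Q=\|\widehat\alpha-\alpha\|_2^2$ satisfies $\mathrm EQ^2\le3(\mathrm EQ)^2$ conditionally. By the Paley–Zygmund inequality, $Q\ge\mathrm EQ/2$ with conditional probability at least $1/12$. This proves the first claim.

For the second claim, Markov's inequality gives $P_n\varphi_{s_0}^2\lesssim h^2$ with probability at least $1/2$. A Gaussian variable exceeds half its standard deviation in absolute value with probability at least $1/2$. ∎

### B.6. Proof of Theorem 2

*(a) implies (c).* Take $\lambda=1/n$ and $h=n^{-1/4}$, and let $\alpha^*$ be the extension in (F4). Lemma 5 applies as in the proof of Theorem 1.

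*(c) implies (b).* By Theorem 1, $\Omega$ is a John domain. Choose $h=cn^{-1/4}$ so that $\lambda_n\ge h^4$ for large $n$. Under $\mathrm P_0$, Lemma 5 applies with $u^*=0$. If $|z_n-z_n'|=o(h)$, then $T(u)=\alpha_u(z_n)-\alpha_u(z_n')$ has norm $o(h^{-1})$ by Lemma 2. Hence $T(\widehat u)=o_P(h)$, which is (4).

*(b) implies (a).* Again $\Omega$ is a John domain. Suppose that it is not uniform, and take the functions $\alpha_j$ of Lemma 4. Choose $a>0$ such that $N(a\alpha_j)\le\min(L,a_0)$ for all $j$. Fix $M$ and let $n_j=\lceil(M/R_j)^4\rceil$. Then $n_j\|\alpha_j\|_2^2$ is bounded and $|z_j-z_j'|=o(n_j^{-1/4})$.

By (4) and (B.4), $\widehat\alpha(z_j)-\widehat\alpha(z_j')=o_P(R_j)$ under $\mathrm P_{a\alpha_j}$, whereas the true difference is $aR_j$. At one of the two points, the error therefore exceeds $aR_j/3\ge aMn_j^{-1/4}/3$ with probability at least $1/2-o(1)$. Since $M$ is arbitrary, (2) fails.

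Finally, in the Gaussian spatial model, suppose that the TPS satisfies (2) and that $n\lambda_n\to0$ along a subsequence. By Theorem 1, $\Omega$ is a John domain. Apply Lemma 6 with $h=\tau n^{-1/4}$, for any fixed $\tau>0$. The error at $s_0$ is $\gtrsim\tau^{-1}n^{-1/4}$ with probability at least $1/4-o(1)$. Letting $\tau\to0$ contradicts (2). ∎

### B.7. Proof of Theorem 3

**Lemma 7.** Suppose that $b(\lambda,\alpha)^2\lesssim\lambda N(\alpha)^2$ for all $0<\lambda\le1$ and all $\alpha$ with $N(\alpha)<\infty$. Then $\Omega$ is uniform.

*Proof. Step 1: Area of discs.* We show that, for some small $\tau$, we have $|\Omega\cap B(z,r)|\ge\tau r^2$ for all $z\in\Omega$ and $r\le\tau$. Hajłasz, Koskela, and Tuominen (2008) proved this property for extension domains.

Suppose that it fails at $(z,r)$. For small $\tau$, we can choose a compact path $\Gamma\subset\Omega$ through $z$ with diameter greater than $2\tau$. Let $R$ be the smallest number of the form $2^{-j}r$, $j\ge0$, for which some $v\in\Gamma$ satisfies $|\Omega\cap B(v,R)|<\tau R^2$. Such a smallest number exists because $\Gamma$ has positive distance from $\partial\Omega$.

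Choose $v_i\in\Gamma$ with $|v_i-v|=iR/5$, for $i=1,\dots,4$. By minimality of $R$, each set $D_i=\Omega\cap B(v_i,R/32)$ has area at least $\tau(R/32)^2$. The functions $\chi\{16(\cdot-v_i)/R\}$ have disjoint supports in $B(v,R)$, and the $i$th equals one on $D_i$. The affine functions form a space of dimension three. Hence some combination $\alpha$ of these four functions, with a unit coefficient vector, is orthogonal to all affine functions in $L_2(D)$, where $D=\bigcup_iD_i$. It satisfies

$$\inf_{l\text{ affine}}\|\alpha-l\|_{L_2(D)}\ge\sqrt\tau R/32,\qquad P\alpha^2\lesssim\tau R^2,\qquad N(\alpha)^2\lesssim\tau R^{-2}+1.$$

Take $\lambda=M\tau R^4$. Since $\lambda\mathcal E(F_\lambda)\le P\alpha^2$, (B.1) shows that $F_\lambda$ is within $CM^{-1/2}$ of an affine function on $B(v,R)$. As $|D|\le\tau R^2$, a large constant $M$, independent of $\tau$, gives $\|\alpha-F_\lambda\|_{L_2(D)}\ge\sqrt\tau R/64$. The hypothesis now yields

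$$\tau R^2\lesssim M\tau R^4(\tau R^{-2}+1).$$

Thus $1\lesssim M(\tau+R^2)$, which is false for small $\tau$.

*Step 2: Decomposition by scale.* By Step 1, Lemma 2 applies. Fix $\alpha$ with $N(\alpha)<\infty$ and $h\le\tau$. Put $h_j=2^{-j}h$, $F_{(j)}=F_{h_j^4}$, and $E_j=F_{(j+1)}-F_{(j)}$. The hypothesis gives $\|E_j\|_2\lesssim h_j^2N(\alpha)$. By (B.5),

$$\mathcal E(E_j)=P\big[\{h_{j+1}^{-4}(\alpha-F_{(j+1)})-h_j^{-4}(\alpha-F_{(j)})\}E_j\big]\lesssim N(\alpha)^2.$$

Lemma 2 gives $\|E_j\|_\infty\lesssim h_jN(\alpha)$ and $|E_j(z)-E_j(z')|\lesssim(h_j|z-z'|)^{1/2}N(\alpha)$. When $|z-z'|\ge h_j$, the second bound follows from the first. Also, $\|F_{(0)}\|_2+h^2\mathcal E(F_{(0)})^{1/2}\lesssim\|\alpha\|_2$.

The series $F_{(0)}+\sum_jE_j$ converges uniformly on $\Omega$, and its $L_2$ limit is the continuous function $\alpha$. Hence, for $0<|z-z'|<h$,

$$|\alpha(z)|+\Big(\frac h{|z-z'|}\Big)^{1/2}|\alpha(z)-\alpha(z')|\lesssim h^{-1}\|\alpha\|_2+hN(\alpha).$$

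The functions of Lemma 3 would violate this inequality, so $\Omega$ is a John domain. Those of Lemma 4 would violate it with $h=R_j$, so $\Omega$ is uniform. ∎

*Proof of Theorem 3.* The upper bound follows from (F4) and Lemma 5 with $h=n^{-1/6}$.

Suppose that $\Omega$ is not uniform. Since $b$ is bounded on $\Theta$, Lemma 7 gives $h_j\to0$, $\alpha_j\in\Theta$, and $A_j\to\infty$ such that $b(h_j^4,\alpha_j)^2\ge A_jh_j^4$. Decreasing $A_j$ if necessary, we may assume that $A_j\le h_j^{-1}$. Take $n_j=\lfloor A_j^{-1}h_j^{-6}\rfloor$. Then $\kappa(h_j)\log n_j/n_j\lesssim h_j\log(1/h_j)\to0$. Lemma 6 bounds the squared error below by a multiple of $A_jh_j^4\asymp A_j^{1/3}n_j^{-2/3}$. ∎

### B.8. Proof of Theorem 4

Let $\lambda=h^4$, $\omega=\max(\varepsilon,h)$, $F=F_\lambda$, and $b=b(\lambda,\alpha)$. We claim that, for small $\omega$,

$$b^2\gtrsim h^5\omega^{-4}.\tag{B.6}$$

Compare $F$ with $a\{1-\theta(s_1)\}\theta(s_2/\omega)$, multiplied by a fixed smooth cutoff that equals one on $\Omega_\varepsilon$. This function has energy $O(\omega^{-3})$. Its squared $L_2$ distance from $\alpha$ is zero if $h\le\varepsilon$, and is $O(h)=O(\lambda\omega^{-3})$ otherwise. Hence $\mathcal E(F)\lesssim\omega^{-3}$.

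Let $\Pi=(-2,0)\times[-\varepsilon,\varepsilon]$, which is part of the gap. The one-dimensional versions of (B.1) and (B.2), applied on vertical segments $[-\varepsilon,2\varepsilon]$, give

$$\|F\|_{L_2(\Pi)}\lesssim\|F\|_2+\varepsilon^2\mathcal E(F)^{1/2}\lesssim1.$$

Take the test function $\varphi(s)=\nu(s_1)\psi(s_2)$. Here $\nu\in C_c^\infty(-2,0)$ is fixed, with integral one. The function $\psi(y)$ is $y(\omega^2-y^2)$ times a cutoff that equals one for $|y|\le\omega$, vanishes for $|y|\ge\omega+h$, and has $j$th derivative $O(h^{-j})$.

The set $\Omega_\varepsilon\cap\operatorname{supp}\varphi$ has area $O(h)$, and $|\psi^{(j)}|\lesssim\omega^2h^{1-j}$ on it for $j\le4$. Integration by parts in (B.5) and the Cauchy–Schwarz inequality give

$$\Big|\int_{\mathbb R^2}F\Delta^2\varphi\Big|+\Big|\int_{\Omega_\varepsilon}(F-\alpha)\Delta^2\varphi\Big|\lesssim b\,\omega^2h^{-5/2}.$$

On $\Pi$, we have $\psi^{(4)}=0$ and so $|\Delta^2\varphi|\lesssim\omega$. Thus $|\int_\Pi F\Delta^2\varphi|\lesssim\omega$. Since $\int\nu''=\int\nu^{(4)}=0$,

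$$\int_{\Omega_\varepsilon}\alpha\Delta^2\varphi=a\int_\varepsilon^\infty\psi^{(4)}=-a\psi'''(\varepsilon)=6a.$$

These relations give $6a\lesssim b\,\omega^2h^{-5/2}+\omega$, which proves (B.6).

If $\varepsilon\le n^{-1/3}$, take $h=n^{-1/3}$. Otherwise take $h=(\varepsilon^4/n)^{1/7}$, which lies between $n^{-1/3}$ and $\varepsilon$. In both cases, $h\to0$ and $\kappa(h)\lesssim n^{2/3}$. Lemma 6 and (B.6) give the result. ∎

### B.9. Proof of Theorem 5

*Upper bound.* Put $h=n^{-1/4}$ and $r=n^{-1/2}\log n$. A union bound over a grid shows that, with probability tending to one, every disc of radius $r/(10K)$ in $\Omega$ contains a sample location. Follow $\Gamma_s$ in steps of $r/10$ up to time $h/2$, and then follow line segments. This shows that all locations in $B(\Gamma_s(h/2),h/(4K))$ are retained.

By the law of large numbers, the Gram matrix of the retained vectors $(1,(S_i-s)^\top/h)^\top$ has smallest eigenvalue $\gtrsim nh^2$ with probability tending to one. At most $O(nh^2)$ observations are retained. The regression weights $w_i$ therefore satisfy $\sum|w_i|\lesssim1$ and $\sum w_i^2\lesssim(nh^2)^{-1}=h^2$. The noise contributes $O_P(h)$.

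To bound the bias, partition $B(s,2h)$ into $M=O(1)$ cells of diameter less than $h/K$. Classify each $z\in\Omega\cap B(s,h)$ by the cell that contains $\Gamma_z(h)$. Two points of the same class satisfy $d_\Omega\le3h$. Along a linking chain, jump to the last member of the current class, take one step, and repeat. Each class is used at most once, so every retained location $z$ satisfies

$$d_\Omega(s,z)\le t:=M(3h+Kr^{1/\gamma}).$$

The centers of $B_{s,t}$ and $B_{z,t}$ satisfy $d_\Omega\le3t$, and both have $\delta\ge t/K$. By (F5), they are joined by a curve of length $O(t)$ along which $\delta\gtrsim t$. The two discs are thus linked by a bounded number of discs in $\Omega$, with radii of order $t$ and consecutive overlaps of area of order $t^2$. By (B.1), (B.2), and Lemma 1,

$$|\alpha(z)-\pi_{B_{s,t}}\alpha(z)|\lesssim t$$

at every retained location and at $z=s$. The weights reproduce affine functions, so the bias is $O(t)$.

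*Lower bound.* Now put $r=n^{-1/2}$ and $T=r^{1/\gamma}$, so that $T/r\to\infty$. Let $\Lambda^\pm$ be the polygonal line through $(0,T)$, $(0,4r)$, and $(\pm4r,0)$. Let $\Omega^\pm$ consist of the points of $(-1,1)\times(0,2)$ whose distance from $\Lambda^\pm$ exceeds $r$. Each domain is a square with one inlet, and the two are mirror images.

Both domains are simply connected and have an absolute John constant. Their inner distances are at most $C|z-z'|$ when $|z-z'|\le r$, and at most $C(|z-z'|+T)$ otherwise. Hence both belong to $\mathcal D(\gamma,K)$ when $K$ is large.

The inlet divides $\Omega^\pm\cap B(0,T/2)$ into a left and a right component. Let $\alpha^\pm(z)=aT\chi(2z/T)$ on the left component and zero elsewhere, with a constant $a>0$ such that $N(\alpha^\pm)\le L$. The point $s=(0,r)$ lies on the left in $\Omega^+$ and on the right in $\Omega^-$. Thus $\alpha^+(s)-\alpha^-(s)=aT$.

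The domains have equal areas, and both the domains and the functions agree outside $B(0,6r)$. The two laws of the sample therefore coincide on the event that no location falls in this disc. This event has probability at least $(1-C/n)^n\ge c$. Under one of the two laws, any estimator errs by at least $aT/2$ with probability at least $c/2$. ∎
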